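# Mixed Nash Equilibria of the $M$-ary Sequential Adversarial Hypothesis Testing Game with a Small Sampling Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sequential adversarial hypothesis testing game of Pan, Li, and Tan, the adversary is rewarded only for delay, while the decision maker must control its errors against all attacks, including those that are never used. We ask what the adversary does when it is rewarded for errors too, that is, when the payoff is the error probability plus $c$ times the expected sample size. We assume that the alphabet is finite and that the sets of perturbed distributions are compact, convex, disjoint and of full support. Let $L=\log(1/c)$. Barring ties, every exact Nash equilibrium has the same hierarchical form as $c\to0^+$. The adversary nearly always plays close to the attack of Pan, Li, and Tan. A distribution that is first reached from this attack by $n$ reverse information projections is played, up to a vanishing perturbation, with probability of order $L^{-n}$. Under a nonarithmetic condition we obtain the constant at each level, and the value of the game up to $o(c)$. For two hypotheses under Kullback–Leibler (KL) distortion, the hierarchy is infinite whenever the nominal likelihood ratio takes at least three values. Every equilibrium attack then randomizes over $\Omega(\log\log(1/c))$ distributions.

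## I. Introduction

An adversary who tampers with the input of a sequential test can make the test slow, or it can make the test wrong. Pan, Li, and Tan [1] studied a game in which the adversary passes samples from $P_i$ through a memoryless channel $\mathbf A_i$ of bounded distortion, with the aim of making the test slow. In their asymptotic equilibrium, the channel $\mathbf A_i^*$ used under hypothesis $H_i$ attains

$$\min_{\mathbf A_i}\ \min_{j\ne i}\ \min_{\mathbf A_j}D(P_i\mathbf A_i\|P_j\mathbf A_j).$$

The inner minimizer $\mathbf A_j$ is the threat that keeps the decision maker sampling. It need not be the channel $\mathbf A_j^*$ that is used under $H_j$. The decision maker guards against it because the rules impose a worst-case error constraint.

We ask what makes this threat credible when errors enter the payoff instead. The adversary must then carry out the threat occasionally, and it gives up some delay each time it does. It recovers part of that delay by supporting the first threat with a second, rarer one, and so on. We determine the resulting hierarchy.

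### A. Related Works

The closest work is [1], whose adversary we retain. Modak, Bakshi, Dey, and Prabhakaran [2] found the optimal sequential error exponents for two convex sets against an adaptive adversary. Fauß, Zoubir, and Poor [3] gave sufficient conditions for exact minimax optimality, including for a weighted sum of run length and error probabilities. In [2] and [3], the run length and each error probability are maximized separately, so the adversary does not trade one against another. Yasodharan and Loiseau [4] studied mixed equilibria of fixed-length nonzero-sum games in which attacks carry a cost. Zhang and Zou [5] studied a sequential version.

Our payoff is Wald's risk, and the existence of an equilibrium belongs to his theory [6]. For a fixed prior, Kiefer and Sacks [7] found the Bayes risk to first order. Lorden obtained tests that are Bayes to within $O(c)$ [8], and to within $o(c)$ for finitely many parameter values [9]. Fellouris and Tartakovsky [10] found nearly minimax mixtures for one-sided tests of a simple null hypothesis. Here the prior is chosen by an opponent from a continuum, depends on $c$, and has masses of many different orders. We know of no earlier description of this structure.

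We borrow the comparison of the posterior error with $c$ from [7], [8], and the reduction to one-sided tests from [9]. The identification of error probabilities with supergradients of an optimal cost appears in [3]. A submartingale bound similar to the one used for Theorem 4 appears in [2].

### B. Main Contributions

- We prove a balance equation for every exact equilibrium. In the absence of ties, it gives the order of the adversary's probability at every level of the hierarchy. In the nonarithmetic case it also gives the constant.
- Under the same two sets of conditions, we find the value up to $O(c)$ and $o(c)$ respectively. When a threat differs from the delaying attacks, the value contains a negative $c\log\log(1/c)$ term, and deterministic attacks lose a constant fraction of the value.
- For two hypotheses under KL distortion, with at least three likelihood ratio values, we prove that there are no ties and that the hierarchy never ends.

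### C. Paper Outline

Section II collects facts about Bayes tests, and Section III defines the game. Section IV contains the main theorems and their proofs. Section V treats KL distortion, Section VI gives an example, and Section VII concludes.

## II. Preliminaries

### A. Bayes Sequential Tests

Let $\mathcal X$ be an alphabet with $K$ letters, and let $\mathcal B_1,\dots,\mathcal B_M$, $M\ge2$, be nonempty sets of distributions on $\mathcal X$. We assume the following throughout.

**(A)** The sets $\mathcal B_i$ are compact, convex and pairwise disjoint, and their members have full support.

Put $\mathcal B=\bigcup_i\mathcal B_i$ and $b=-\log\min_{Q\in\mathcal B,\,x\in\mathcal X}Q(x)$. Let $i(Q)$ be the index of the set containing $Q$. The letters $C,\gamma$ denote positive constants that do not depend on $c$ and may change from line to line.

A test $\Phi=(T,\delta)$ specifies, after each finite sequence of observations, the probabilities of continuing and of accepting each hypothesis. Here $T\ge0$ is the sample size and $\delta$ is the decision. Write $\mathbb P_Q,\mathbb E_Q$ when $Y_1,Y_2,\dots$ are i.i.d. with law $Q$, and define

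$$e(Q)=\mathbb P_Q(\delta\ne i(Q)),\qquad R(\Phi,Q)=e(Q)+c\,\mathbb E_QT .$$

A test is *Bayes* for a prior $\pi$ on $\mathcal B$ if it minimizes $R(\Phi,\pi)=\int R(\Phi,Q)\,\pi(dQ)$. After any history that it reaches with positive probability, its continuation is Bayes for the posterior.

We write $\mathbb P,\mathbb E$ when $\Theta\sim\pi$ and the observations are conditionally i.i.d. with law $\Theta$. Let $\pi_n$ be the posterior at time $n$. A *leader* is an index that maximizes $\pi_n(\mathcal B_i)$. Define

$$z_n=\frac{1-\max_i\pi_n(\mathcal B_i)}{c},$$

and let $\nu_n$ be $\pi_n$ conditioned on the complement of the leader's set. Each observation multiplies every likelihood by a number in $[e^{-b},1]$, so $e^{-b}z_n\le z_{n+1}\le e^bz_n$.

**Lemma 1.** *There are $C$, $Z_0\ge1$ and $\rho<1$, independent of $\pi$ and $c$, such that:*

*(a) The time $S_0=\inf\{n\ge0:z_n<1\}$ satisfies $\mathbb P(S_0>n)\le C\sqrt{z_0}\,\rho^n$ and $\mathbb ES_0\le C(1+\log^+z_0)$.*

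*(b) Every Bayes test accepts a leader and satisfies $T\le S_0$ and $z_T\le Z_0$. If $z_0>Z_0$, then also $z_T\ge e^{-b}$.*

*Proof.* Let $m_i(y^n)=\int_{\mathcal B_i}Q^n(y^n)\,\pi(dQ)$ and $m=\sum_im_i$. Let $E$ be the set of sequences whose type lies within a small fixed distance of $\mathcal B_i$. By Hoeffding's inequality, $Q^n(E^c)\le C\rho^{2n}$ for $Q\in\mathcal B_i$, and $Q^n(E)\le C\rho^{2n}$ for $Q\in\mathcal B\setminus\mathcal B_i$. Cauchy–Schwarz on $E$ and on $E^c$ gives

$$\sum_{y^n}\sqrt{m_i(m-m_i)}\le C\rho^n\sqrt{\pi(\mathcal B_i)(1-\pi(\mathcal B_i))}\le C\rho^n\sqrt{cz_0}.$$

A leader $i$ has $m\le Mm_i$, so $\mathbb E\sqrt{z_n}\le C\sqrt{z_0}\,\rho^n$. Markov's inequality and summation over $n$ prove (a).

Accepting a non-leader, or continuing when $z_n<1$, is strictly suboptimal. By (a), the optimal further cost at time $n$ is at most $Cc(1+\log^+z_n)$. This is less than the stopping cost $cz_n$ once $z_n$ exceeds a constant $Z_0$. Finally, if $T\ge1$ then $z_{T-1}\ge1$, so $z_T\ge e^{-b}$. ∎

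### B. One-Sided Tests

Fix $Q\in\mathcal B_i$ and $Q'\in\mathcal B\setminus\mathcal B_i$. The pair is *nonarithmetic* if the values of $\log(Q/Q')$ are not all integer multiples of one number. Define

$$u(z)=\inf_S\big\{\mathbb E_QS+z\,\mathbb P_{Q'}(S<\infty)\big\},\tag{1}$$

where $S\ge0$ ranges over stopping times. Randomization does not lower this infimum. Part (a) of the next lemma is classical; see [9]. Both parts are proved in the Appendix.

**Lemma 2.** *(a) The function $u(z)-(\log z)/D(Q\|Q')$ is bounded on $[1,\infty)$. For a nonarithmetic pair, it has a limit $k(Q,Q')$ as $z\to\infty$.*

*(b) Let $c\to0^+$ along a sequence, with priors $\pi$ depending on $c$. Suppose that $z_0\to z\in(0,\infty)$, and that $\pi$ and $\nu_0$ converge weakly to the point masses at $Q$ and $Q'$ respectively. Then for each $\theta>0$,*

$$g_\pi(\theta):=\inf_\Phi\Big\{\mathbb ET+\frac\theta c\,\mathbb P(\delta\ne i(\Theta))\Big\}\longrightarrow u(\theta z).$$

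## III. Problem Formulation

Hypothesis $H_i$ has probability $\lambda_i>0$, where $\sum_i\lambda_i=1$, and it produces i.i.d. samples from $P_i$. As in [1], the adversary knows $i$ and applies a memoryless channel $\mathbf A_i$ with $d(P_i,P_i\mathbf A_i)\le\Delta$. The possible output distributions form the set

$$\mathcal B_i=\{Q:d(P_i,Q)\le\Delta\}.$$

We assume that these sets satisfy (A). The adversary may draw its channel at random, once, before sampling begins.

**Definition 1.** An *attack* is a probability measure $\mu$ on $\mathcal B$ with $\mu(\mathcal B_i)=\lambda_i$ for all $i$. It is *pure* if it is carried by one point of each $\mathcal B_i$. The decision maker pays the adversary $R(\Phi,\mu)$. A *Nash equilibrium* is a pair $(\Phi,\mu)$ such that

$$R(\Phi,\mu')\le R(\Phi,\mu)\le R(\Phi',\mu)$$

for all attacks $\mu'$ and tests $\Phi'$. Its payoff is the *value* $V(c)$.

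For $Q\in\mathcal B_i$, define

$$I(Q)=\min_{Q'\in\mathcal B\setminus\mathcal B_i}D(Q\|Q'),\qquad \tau(Q)=\frac1{I(Q)},\qquad \tau_i=\max_{\mathcal B_i}\tau,\qquad w(Q)=\tau_i-\tau(Q).$$

The functions $I,\tau,w$ are continuous. The quantity $w(Q)$ measures the delay that the adversary gives up by playing $Q$. For $\eta\ge0$, let

$$\Pi_\eta(Q)=\{Q'\in\mathcal B\setminus\mathcal B_i:\ D(Q\|Q')\le I(Q)+\eta\}.$$

Then $\Pi=\Pi_0$ is the *reverse information projection* onto the other hypotheses. The relation $Q'\in\Pi_\eta(Q)$ is closed in $(\eta,Q,Q')$.

**Definition 2.** The *levels* of the game are

$$\mathcal O_0=\{Q:w(Q)=0\},\qquad \mathcal O_n=\Pi(\mathcal O_{n-1})\setminus\mathcal C_{n-1},$$

where $\mathcal C_n=\mathcal O_0\cup\dots\cup\mathcal O_n$ and $\mathcal C_{-1}=\emptyset$.

Level $0$ consists of the distributions $P_i\mathbf A_i^*$ of [1]. Each $\mathcal C_n=\mathcal O_0\cup\Pi(\mathcal C_{n-1})$ is compact. Our sharper statements assume that there are no ties:

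**(U)** Each $\mathcal B_i$ contains exactly one point $Q_i^*$ of $\mathcal O_0$, and $\Pi(Q)$ is a single point for every $Q\in\bigcup_n\mathcal O_n$.

Under (U), each level has at most $M$ points. We call such a point $Q$ nonarithmetic if the pair $(Q,\Pi(Q))$ is. We define weights by

$$a(Q_i^*)=\lambda_i,\qquad a(Q)=\frac1{w(Q)}\sum_{\tilde Q\in\mathcal O_{n-1}:\ \Pi(\tilde Q)=Q}\tau(\tilde Q)\,a(\tilde Q)\quad(Q\in\mathcal O_n,\ n\ge1).\tag{2}$$

## IV. Main Results

All limits are taken as $c\to0^+$, with $L=\log(1/c)$. They hold uniformly over the equilibria $(\Phi,\mu)$ at cost $c$.

**Theorem 3.** *Assume (A), and fix $n\ge0$.*

*(i) A Nash equilibrium exists for every $c>0$.*

*(ii) If $F\subset\mathcal B$ is compact and disjoint from $\mathcal C_n$, then $\mu(F)=O(L^{-n-1})$.*

*(iii) Assume also (U). Let $Q\in\mathcal O_n$, and let $U$ be a compact neighborhood of $Q$ in $\mathcal B_{i(Q)}$ with $U\cap\mathcal C_n=\{Q\}$. Then $L^n\mu(U)$ stays between two positive constants. If the points of $\mathcal C_{n-1}$ are nonarithmetic, then*

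$$L^n\mu(U)\longrightarrow a(Q).$$

Under (U), write $Q_i'=\Pi(Q_i^*)$, and let $\kappa_i\in\{0,1\}$ be the level of $Q_i'$. Thus $\kappa_i=1$ exactly when the threat that sustains the delay under $H_i$ is not itself a delaying attack.

**Theorem 4.** *Assume (A) and (U). Then*

$$V(c)=c\sum_{i=1}^M\lambda_i\tau_i\,(L-\kappa_i\log L)+O(c).$$

*If the points $Q_i^*$ are nonarithmetic, the $O(c)$ term equals*

$$c\sum_{i=1}^M\lambda_i\Big[\tau_i\log\frac{a(Q_i')}{\lambda_i}-\kappa_i\tau_i+k(Q_i^*,Q_i')\Big]+o(c).$$

*If some $\kappa_i=1$, there is $\gamma>0$ such that, for small $c$, every pure attack has Bayes risk at most $(1-\gamma)V(c)$.*

The intuition behind (2) is as follows. Playing $Q$ sacrifices about $cL\,w(Q)$ in delay, and in equilibrium this must be repaid in errors. When the data look like $\tilde Q$, a Bayes test stops with mean posterior error about $c\,\tau(\tilde Q)$, and nearly all of this error is due to $\Pi(\tilde Q)$. Equating the two amounts produces one factor of $1/L$ per level.

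### A. Proof of Theorem 3

The proof has five parts.

*Part 1: Existence.* Describe a test by its probabilities of reaching each history and taking each action there. The tests with $T\le N$ form a polytope, on which the risk is affine. The minimax theorem gives saddle points $(\Phi_N,\mu_N)$ for these restricted games, and their values decrease to some $V$. Along a subsequence, $\Phi_N\to\Phi$ at every history and $\mu_N\to\mu$ weakly.

The risk is a countable sum of nonnegative terms that are continuous in these probabilities. By Fatou's lemma, $R(\Phi,\mu')\le V$ for every attack $\mu'$. For a test $\Phi'$ with bounded sample size, $R(\Phi',\mu)=\lim R(\Phi',\mu_N)\ge V$. Truncating a test of finite risk at time $N$ adds at most $\mathbb P(T>N)\to0$ to its risk, so the same inequality holds for all tests. This proves (i).

From now on, $(\Phi,\mu)$ is any equilibrium, $c$ is small, and $\mathbb P$ refers to the prior $\mu$, with posteriors $\mu_n$. Put $v_i=\sup_{Q\in\mathcal B_i}R(\Phi,Q)$. Since $\mu$ is a best response,

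$$V(c)=\sum_i\lambda_iv_i,\qquad R(\Phi,Q)=v_{i(Q)}\quad\text{for }\mu\text{-almost every }Q.\tag{3}$$

Since $\Phi$ is Bayes, Lemma 1 gives $V(c)\le CcL$. Together with (3), it yields

$$e^{-b}\le z_T\le Z_0,\qquad \mathbb ET^2=O(L^2),\qquad \sup_{Q\in\mathcal B}e(Q)\le CcL.\tag{4}$$

*Part 2: The posterior near the stopping time.* Put $t=L^{3/4}$ and $\xi=L^{-1/10}$. Call a quantity *negligible*, written $\mathrm{negl}$, if it is $O(\exp(-L^{1/3}))$. Fix $Z\ge Z_0$, and let $\sigma=\inf\{n:z_n\le Z\}$. Then $\sigma\le T$ and $e^{-b}Z\le z_\sigma\le Z$. Constants may depend on $Z$.

**Lemma 5.** *Uniformly over $Q\in\mathcal B$,*

$$\mathbb E_QT\ge\tau(Q)L-O(t).\tag{5}$$

*There is an event $G$, with $\mathbb P(G^c)\le e^{-\gamma\sqrt L}$, on which the following hold for both $n=\sigma$ and $n=T$. We have $n=\tau(\Theta)L+O(t)$, the leader is $i(\Theta)$, and*

$$\mu_n\{Q:\|Q-\Theta\|_1>\xi\}=\mathrm{negl},\qquad \nu_n(\mathcal B\setminus\Pi_\xi(\Theta))=\mathrm{negl}.$$

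*Proof.* Let $N=\lceil2L\max_{\mathcal B}\tau\rceil$. Let $G_1(Q)$ be the event that, for all $n\le N$ and $x\in\mathcal X$, the number of occurrences of $x$ in $Y^n$ is within $t$ of $nQ(x)$. Hoeffding's inequality gives $\mathbb P_Q(G_1(Q)^c)\le e^{-\gamma\sqrt L}$. On $G_1(Q)$,

$$\Big|\log\frac{Q^n(Y^n)}{Q'^n(Y^n)}-nD(Q\|Q')\Big|\le Kbt\qquad(n\le N,\ Q'\in\mathcal B).\tag{6}$$

Take $Q'\in\Pi(Q)$. The decision $i(Q)$ is an error under $Q'$. For a large constant $C_1$, a change of measure and (4) therefore give

$$\mathbb P_Q\big(G_1(Q),\ \delta=i(Q),\ T\le\tau(Q)L-C_1t\big)\le e^{L-t}\,e(Q')\le CLe^{-t}.$$

Since also $e(Q)\le CcL$, we obtain

$$\mathbb P_Q\big(T\le\tau(Q)L-C_1t\big)\le e^{-\gamma\sqrt L}.\tag{7}$$

This implies (5).

Let $m(y^n)=\int Q^n(y^n)\,\mu(dQ)$. The maximized likelihoods of the sequences in one type class sum to at most one. Hence

$$\mathbb P\big(m(Y^n)<e^{-t}\Theta^n(Y^n)\big)\le e^{-t}\sum_{y^n}\sup_QQ^n(y^n)\le e^{-t}(n+1)^K.$$

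Lemma 1, applied to the prior $\mu_\sigma$, gives $\mathbb P(T-\sigma>t)\le C\rho^t$. Let $G$ be the intersection of $G_1(\Theta)$ with the three events

$$\{m(Y^n)\ge e^{-t}\Theta^n(Y^n)\ \text{for all }n\le N\},\qquad\{T>\tau(\Theta)L-C_1t\},\qquad\{T-\sigma\le t\}.$$

The preceding bounds show that $G$ has the stated probability.

On $G$, Bayes' formula and (6) give, for every Borel set $F$ and every $n\le N$,

$$\mu_n(F)\le\exp\Big(-n\inf_{Q\in F}D(\Theta\|Q)+Ct\Big).\tag{8}$$

Taking $F=\mathcal B\setminus\mathcal B_{i(\Theta)}$ shows that $z_n<1$ at some time $n=\tau(\Theta)L+O(t)$. The test has stopped by then, so both $\sigma$ and $T$ equal $\tau(\Theta)L+O(t)$. At these two times, (8) shows that $i(\Theta)$ is the leader.

By Pinsker's inequality and (8), the first posterior mass in the statement is at most $\exp(-n\xi^2/2+Ct)$. Since $z_n\ge e^{-b}$, the second is at most

$$e^{b+L}\exp\big(-n(I(\Theta)+\xi)+Ct\big)=\exp(-n\xi+O(t)).$$

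Both are negligible, because $t=o(L\xi^2)$. ∎

*Part 3: The balance equation.* Lemma 5, (4) and Cauchy–Schwarz give, uniformly over Borel sets $F$,

$$\mathbb E[T;\Theta\in F]=L\int_F\tau\,d\mu+O(t\mu(F))+\mathrm{negl}.\tag{9}$$

The total error probability is $c\,\mathbb Ez_T\le cZ_0$. So (3) and (9), with $F=\mathcal B_i$, bound $v_i$ from above, while (5) bounds it from below. The result is

$$v_i=c\,(\tau_iL+O(t)).\tag{10}$$

**Lemma 6.** *Uniformly over compact sets $F\subset\mathcal B$,*

$$L\int_Fw\,d\mu=\mathbb E[z_T\,\nu_T(F)]+O(t\mu(F))+\mathrm{negl}.\tag{11}$$

*Up to negligible terms, the expectation in (11) lies between*

$$\mathbb E[z_T;\ \Pi_\xi(\Theta)\subset F]\qquad\text{and}\qquad\mathbb E[z_T;\ \Pi_\xi(\Theta)\cap F\ne\emptyset].$$

*Proof.* We compute $\mathbb P(\Theta\in F,\ \delta\ne i(\Theta))$ in two ways. Conditioning on the data and the decision gives $\mathbb E[\mu_T(F\setminus\mathcal B_\delta)]=c\,\mathbb E[z_T\nu_T(F)]$. Conditioning on $\Theta$ and using (3) gives

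$$\int_Fe\,d\mu=\int_Fv_{i(Q)}\,\mu(dQ)-c\,\mathbb E[T;\Theta\in F].$$

Substituting (9) and (10) proves (11). The two bounds follow from Lemma 5 and $z_T\le Z_0$. ∎

*Part 4: The mean posterior error at stopping.*

**Lemma 7.** *Suppose that $\Pi(Q)=\{Q'\}$ and that $(Q,Q')$ is nonarithmetic. Let $U$ be a compact neighborhood of $Q$ such that $\mu(U)\ge L^{-C}$ and $\mu(\cdot\mid U)$ converges to the point mass at $Q$. Then*

$$\mathbb E[z_T\mid\Theta\in U]\to\tau(Q).$$

*Proof.* Choose $r>0$ so that $U$ contains all points of $\mathcal B$ within $\ell_1$ distance $2r$ of $Q$. Let $E$ be the event that $\mu_\sigma$ gives mass more than $1/2$ to the ball of radius $r$ about $Q$. It is determined by $Y^\sigma$. On $G$, the event $E$ implies $\Theta\in U$, and it is implied by $\|\Theta-Q\|_1\le r/2$. Therefore

$$\mathbb P(E\,\triangle\,\{\Theta\in U\})=o(\mu(U)).\tag{12}$$

By Lemma 5, conditionally on $E$, the measures $\mu_\sigma$ and $\nu_\sigma$ converge in probability to the point masses at $Q$ and $Q'$. Also $z_\sigma\in[e^{-b}Z,Z]$. Lemma 2(b) and the continuity of the concave function $u$ give, for each fixed $\theta>0$,

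$$g_{\mu_\sigma}(\theta)-u(\theta z_\sigma)\to0\quad\text{in probability, conditionally on }E.\tag{13}$$

Put $X=\mathbb E[z_T\mid Y^\sigma]$. The continuation of $\Phi$ attains $g_{\mu_\sigma}(1)$. Using it for another value of $\theta$ shows that

$$g_{\mu_\sigma}(\theta)\le g_{\mu_\sigma}(1)+(\theta-1)X.$$

Take $\theta=1\pm h$ with $0<h<1$. Up to terms that vanish in conditional probability,

$$\frac{u((1+h)z_\sigma)-u(z_\sigma)}h\le X\le\frac{u(z_\sigma)-u((1-h)z_\sigma)}h.$$

By Lemma 2(a), as $Z\to\infty$ the two bounds converge uniformly to $\tau(Q)\log(1+h)/h$ and $-\tau(Q)\log(1-h)/h$. Since $0\le z_T\le Z_0$, (12) gives $\mathbb E[z_T\mid\Theta\in U]=\mathbb E[X\mid E]+o(1)$. Let $c\to0^+$, then $Z\to\infty$, and then $h\to0$. ∎

*Part 5: Induction on the level.* We first prove (ii). Let $F$ be compact and disjoint from $\mathcal C_n$. Then $w$ has a positive lower bound on $F$. Since $\Pi(\mathcal C_{n-1})\subset\mathcal C_n$, the compact set

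$$F'=\{Q:\Pi_\eta(Q)\cap F\ne\emptyset\}$$

is disjoint from $\mathcal C_{n-1}$ for a small fixed $\eta>0$. By induction $\mu(F')=O(L^{-n})$, which is trivial when $n=0$. As $t=o(L)$, Lemma 6 gives $L\mu(F)\le C\mu(F')+\mathrm{negl}$. This proves (ii).

For $n=0$, (iii) follows from (ii) and $\mu(\mathcal B_i)=\lambda_i$. Let $n\ge1$. By (ii), $\mu(U)=O(L^{-n})$, and the part of $U$ outside any fixed neighborhood of $Q$ has mass $O(L^{-n-1})$. Hence

$$\int_Uw\,d\mu=w(Q)\mu(U)+o(L^{-n}).$$

Let $Q^{(1)},\dots,Q^{(p)}$ be the points of $\mathcal O_{n-1}$ that $\Pi$ maps to $Q$. No other point of $\mathcal C_{n-1}$ is mapped into $U$. Choose a small $\eta>0$ and disjoint compact neighborhoods $U^{(l)}$ of these points, each as in (iii), with $\Pi_\eta(U^{(l)})\subset U$.

The points $\tilde Q$ outside the interiors of the $U^{(l)}$ for which $\Pi_\eta(\tilde Q)$ meets $U$ form a compact set. For small $\eta$ it is disjoint from $\mathcal C_{n-1}$, so its mass is $O(L^{-n})$. Lemma 6 now gives

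$$L\,w(Q)\,\mu(U)=\sum_{l=1}^p\mathbb E[z_T;\Theta\in U^{(l)}]+o(L^{1-n}).$$

By induction and (4), each summand has exact order $L^{1-n}$. This proves the first claim in (iii). In the nonarithmetic case, (ii) and the induction hypothesis allow us to apply Lemma 7 to each $U^{(l)}$. The $l$th summand is then

$$\big(\tau(Q^{(l)})\,a(Q^{(l)})+o(1)\big)L^{1-n},$$

and (2) completes the proof of Theorem 3. ∎

### B. Proof of Theorem 4

Let $u_i$ be the function (1) for the pair $(Q_i^*,Q_i')$. By (2),

$$\Gamma:=\sum_{Q\in\mathcal O_1}a(Q)w(Q)=\sum_i\kappa_i\lambda_i\tau_i.$$

*Part 1: Lower bound.* By (5) and (10), $e(Q)\le cL(w(Q)+o(1))$. Hence

$$\Gamma+o(1)\ge\frac1{cL}\sum_{Q\in\mathcal O_1}a(Q)e(Q).$$

Add this to the inequality $V(c)/c\ge\sum_i\lambda_iR(\Phi,Q_i^*)/c$, and use $e(Q)\ge\sum_{i:Q_i'=Q}\mathbb P_Q(\delta=i)$. With $x_i=a(Q_i')/(\lambda_icL^{\kappa_i})$, we get

$$\frac{V(c)}c+\Gamma+o(1)\ge\sum_i\lambda_i\Big[\mathbb E_{Q_i^*}T+x_i\,\mathbb P_{Q_i'}(\delta=i)\Big].$$

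For each $i$, define a stopping time $S$ as follows. If $\delta=i$, put $S=T$. Otherwise, continue until the log-likelihood ratio of $Q_i^*$ to $Q_i'$ on the new samples exceeds $2L$. By Wald's identity, (4) and a change of measure,

$$\mathbb E_{Q_i^*}S\le\mathbb E_{Q_i^*}T+O(cL^2),\qquad \mathbb P_{Q_i'}(S<\infty)\le\mathbb P_{Q_i'}(\delta=i)+c^2.$$

So the $i$th bracket is at least $u_i(x_i)-o(1)$. Lemma 2(a) gives both claimed lower bounds.

*Part 2: Upper bound.* We have $V(c)/c=\mathbb E[T+z_T]$. Choose neighborhoods $U_i'$ of $Q_i'$ and $U_i$ of $Q_i^*$ as in Theorem 3(iii). Take $U_i$ so small that it misses $\mathcal O_1$ and satisfies $\Pi_\eta(U_i)\subset U_i'$ for some $\eta>0$. The set $F=\mathcal B\setminus\bigcup_iU_i$ has mass $O(1/L)$, so (9) gives

$$\mathbb E[T+z_T;\Theta\in F]=L\sum_i\tau_i(\lambda_i-\mu(U_i))-L\int_Fw\,d\mu+o(1).\tag{14}$$

The quantity $L\int_Fw\,d\mu$ is nonnegative. In the nonarithmetic case it tends to $\Gamma$, by Theorem 3.

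Write $\mathbb E_i'$ for expectation given $\Theta\in U_i$. Let $\Lambda_n$ be the log-likelihood ratio of $Y^n$ between the mixtures over $\mu(\cdot\mid U_i)$ and $\mu(\cdot\mid U_i')$. By convexity, their predictive distributions lie in $\mathcal B_i$ and $\mathcal B_{i(Q_i')}$. Thus, given $\Theta\in U_i$, the process $\Lambda_n-n/\tau_i$ is a submartingale with bounded increments. Optional stopping gives $\mathbb E_i'\sigma\le\tau_i\mathbb E_i'\Lambda_\sigma$.

On $G\cap\{\Theta\in U_i\}$ we have $\mu_\sigma(U_i')=(1-o(1))cz_\sigma$, and so

$$\Lambda_\sigma=\log\frac{\mu_\sigma(U_i)\,\mu(U_i')}{\mu_\sigma(U_i')\,\mu(U_i)}\le L-\log z_\sigma+\log\frac{\mu(U_i')}{\lambda_i}+o(1).$$

The contribution of $G^c$ is negligible, because $|\Lambda_\sigma|\le bT$. Hence

$$\mathbb E_i'[T+z_T]\le\tau_i\Big(L+\log\frac{\mu(U_i')}{\lambda_i}\Big)+\mathbb E_i'\big[T-\sigma+z_T-\tau_i\log z_\sigma\big]+o(1).\tag{15}$$

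By Lemma 1, $T-\sigma$ has a bounded second moment for fixed $Z$. The last expectation is therefore $O(1)$. In the nonarithmetic case, use $\mathbb E[T-\sigma+z_T\mid Y^\sigma]=g_{\mu_\sigma}(1)\le Z$ together with (12) and (13). They show that this expectation equals

$$\mathbb E_i'[u_i(z_\sigma)-\tau_i\log z_\sigma]+o(1),$$

which is arbitrarily close to $k(Q_i^*,Q_i')$ when $Z$ is large.

Multiply (15) by $\mu(U_i)=\lambda_i-O(1/L)$, sum over $i$, and add (14). Inserting the asymptotics of $\mu(U_i')$ from Theorem 3(iii) gives both upper bounds.

*Part 3: Pure attacks.* The derivation of (8) used only concentration of types and the lower bound on $m(Y^n)$, so it applies to every prior. Together with Lemma 1, it shows that the Bayes risk of a pure attack $(Q_1,\dots,Q_M)$ is, uniformly, at most

$$cL\Big(\sum_i\frac{\lambda_i}{\min_{j\ne i}D(Q_i\|Q_j)}+o(1)\Big).$$

The sum is at most $\sum_i\lambda_i\tau_i$. Equality requires that $Q_i=Q_i^*$ and $Q_i'\in\{Q_1^*,\dots,Q_M^*\}$ for every $i$. This is impossible if some $\kappa_i=1$, and compactness makes the gap uniform. ∎

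## V. The Infinite Hierarchy under KL Distortion

We now take $d(P,Q)=D(P\|Q)$. KL distortion is used in the MNIST experiment of [1], but only on a binary alphabet.

**Theorem 8.** *Let $M=2$ and $d(P,Q)=D(P\|Q)$. Suppose that $P_1,P_2$ have full support, that $P_2/P_1$ takes at least three values, and that $\Delta>0$ leaves $\mathcal B_1$ and $\mathcal B_2$ disjoint. Then (A) and (U) hold, and every level $\mathcal O_n$ is nonempty. Moreover, there is $\gamma>0$ such that, for small $c$, the support of every equilibrium attack has at least $\gamma\log\log(1/c)$ points.*

*Proof.* Condition (A) is immediate.

*Part 1: The projection.* Let $Q\in\mathcal B_i$, and let $j$ be the other index. Choose $\theta\in(0,1)$ so that $Q'=(1-\theta)Q+\theta P_j$ satisfies $D(P_j\|Q')=\Delta$. For $\tilde Q\in\mathcal B_j$, direct expansion gives

$$(1-\theta)\big[D(Q\|\tilde Q)-D(Q\|Q')\big]=D(Q'\|\tilde Q)+\theta\big[\Delta-D(P_j\|\tilde Q)\big]\ge D(Q'\|\tilde Q).$$

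So $\Pi(Q)=\{Q'\}$. By Pinsker's inequality, $\Pi_\xi(Q)$ lies within $\ell_1$ distance $\sqrt{2\xi}$ of $Q'$. The point $Q'$ is uniformly separated from both $Q$ and $P_j$. Hence $\theta\in[2s,1-2s]$ for a constant $s>0$.

Let $\ell$ be the line through $P_1$ and $P_2$, and let $h(Q)$ be the $\ell_1$ distance from $Q$ to $\ell$. Then

$$h(\Pi(Q))=(1-\theta)\,h(Q).\tag{16}$$

*Part 2: The starting point.* The function $Q\mapsto\min_{\tilde Q\in\mathcal B_j}D(Q\|\tilde Q)$ is convex, positive on $\mathcal B_i$, and zero at $P_j$. Its minimizers over $\mathcal B_i$ therefore satisfy $D(P_i\|Q)=\Delta$. They form a convex set, and $D(P_i\|\cdot)$ is strictly convex, so there is only one. This proves (U).

The point $Q_i^*$ minimizes $D(\cdot\|Q_i')$ over $\mathcal B_i$. Put $r=Q_i'/Q_i^*$. The Lagrange condition gives constants $\beta,\beta'$ such that

$$-\log r(x)=\beta\,\frac{P_i(x)}{Q_i^*(x)}+\beta'\qquad(x\in\mathcal X).$$

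Suppose that $Q_i^*\in\ell$. Then $Q_i'\in\ell$ too, so $P_1/Q_i^*$ and $P_2/Q_i^*$ are affine functions of $r$. The strictly convex function $-\log r$ agrees with an affine function at no more than two points. So $r$, and hence $P_2/P_1$, takes at most two values. This contradiction shows that $h(Q_i^*)>0$.

By (16), the orbit of $Q_i^*$ under $\Pi$ is infinite. The levels are finite, and an empty level forces all later levels to be empty. Hence no level is empty.

*Part 3: The support.* We may assume that the support of $\mu$ has fewer than $\log L$ points. By Theorem 3, there is an atom $W_0$ of mass at least $L^{-2}$ with $h(W_0)\ge h(Q_1^*)/2$.

Suppose that $W_n$ is an atom of mass at least $L^{-2n-2}$, where $n\le\log L$. Lemma 6, with $F=\Pi_\xi(W_n)$, gives

$$CL\,\mu(F)\ge e^{-b}L^{-2n-2}-\mathrm{negl}.$$

For large $L$, uniformly in such $n$, the set $F$ therefore contains an atom $W_{n+1}$ of mass at least $L^{-2n-4}$. By Part 1,

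$$s\,h(W_n)\le h(W_{n+1})\le(1-s)\,h(W_n)$$

as long as $s\,h(W_n)\ge\sqrt{2\xi}=\sqrt2\,L^{-1/20}$. This condition holds for all $n\le\gamma\log L$ if $\gamma$ is small. The corresponding atoms are distinct. ∎

## VI. A Numerical Example

Randomization can be necessary even for Bernoulli observations. Take the parameters $0.38$ and $0.5$ used in [1], and add a third hypothesis with parameter $0.7$. Use equal weights and $\ell_1$ distortion with $\Delta=0.05$, so that each parameter can move by $0.025$.

| Hypothesis | Parameter of $Q$ | Level | Parameter of $\Pi(Q)$ | $\tau(Q)$, rounded |
|---|---|---|---|---|
| $H_1$ | 0.405 | 0 | 0.475 | 101.0 |
| $H_2$ | 0.475 | 0 | 0.405 | 99.8 |
| $H_3$ | 0.675 | 0 | 0.525 | 21.6 |
| $H_2$ | 0.525 | 1 | 0.405 | 34.2 |

Condition (U) holds, and $\mathcal O_2$ is empty. The likelihood ratios at level $0$ are $(81/95,\,17/15)$, $(95/81,\,15/17)$ and $(9/7,\,13/19)$. Each pair is nonarithmetic by unique factorization.

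Under $H_2$, the adversary therefore nearly always moves the parameter toward $H_1$. It moves the parameter toward $H_3$ instead with probability $(a_0+o(1))/L$, where

$$a_0\approx\frac{21.6}{99.8-34.2}\approx0.33.$$

This rare choice is what keeps the test slow under $H_3$.

## VII. Conclusion

When errors and delay are both part of the payoff, the attack of [1] is level $0$ of a hierarchy generated by reverse information projection. Under (A) and (U), every equilibrium uses each fixed nonempty level once $c$ is small, and each level is rarer than the preceding one by a factor of order $\log(1/c)$.

We have not determined the constants in the presence of ties or in the arithmetic case, nor whether the support bound in Theorem 8 is tight. The corresponding question for the non-aware adversary of [1], which uses one channel under all hypotheses, also remains open.

## Appendix: Proof of Lemma 2

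(a) Put $J_n=\sum_{l\le n}\log(Q(Y_l)/Q'(Y_l))$. If $\mathbb E_QS<\infty$, then $\mathbb P_{Q'}(S<\infty)=\mathbb E_Qe^{-J_S}$. Thus (1) is the optimal stopping problem with cost $n+ze^{-J_n}$.

The function $u$ is concave, and $u(z)=z$ for $z\le1$. Stopping when $J_n\ge\log z$ shows that $u(z)=O(\log z)$ as $z\to\infty$. Hence $\{z>0:u(z)=z\}$ is an interval $(0,z_*]$. The costs are nonnegative and tend to infinity, so it is optimal to stop at the first time when the stopping cost equals the optimal cost [11, Ch. 4]. This is the first $n$ with $ze^{-J_n}\le z_*$.

For $z>z_*$, let $\chi\in[0,b]$ be the overshoot of $J_n$ over $\log(z/z_*)$. Wald's identity gives

$$u(z)=\frac{\log(z/z_*)+\mathbb E_Q\chi}{D(Q\|Q')}+z_*\,\mathbb E_Qe^{-\chi}.$$

This proves boundedness. The overshoot of a nonarithmetic random walk with finite positive mean converges in distribution as the level tends to infinity [12, Ch. VIII]. This proves convergence.

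(b) For the upper bound, let $S$ attain $u(\theta z)$, and fix $N$. If $S\le N$, stop at $S$ and accept $H_i$. Otherwise, continue from time $N$ until $z_n<1$, and accept a leader. Since $z_N\le e^{bN}z_0$, Lemma 1 bounds the conditional cost of this continuation by $C(1+N)$. Probabilities of events determined by $Y^N$ converge under the assumed weak convergence. Hence

$$\limsup g_\pi(\theta)\le\mathbb E_QS+\theta z\,\mathbb P_{Q'}(S<\infty)+C(1+N)\,\mathbb P_Q(S>N).$$

The last term vanishes as $N\to\infty$, because $\mathbb E_QS<\infty$.

For the lower bound, take tests whose costs are within $o(1)$ of $g_\pi(\theta)$. Pass to a subsequence that attains $\liminf g_\pi(\theta)$ and along which the tests converge at every finite history. Their costs are bounded, so their error probabilities tend to zero. Since $Q$ has full support, the limiting test accepts $H_i$ whenever it stops. Let $S$ be its stopping time. For every $N$,

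$$\liminf g_\pi(\theta)\ge\mathbb E_Q\min(S,N)+\theta z\,\mathbb P_{Q'}(S\le N).$$

Letting $N\to\infty$ gives $\liminf g_\pi(\theta)\ge u(\theta z)$. ∎
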